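# Optimal Layout of Transshipment Facilities in Rectilinear Three-Space: A Twisted Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Ouyang showed that transshipment facilities on a rectilinear plane, replenished by a single inbound tour, should serve elongated hexagons. This paper asks what replaces the hexagon in three dimensions. The natural guess is a flattened truncated octahedron, the service region of a body-centered tetragonal lattice aligned with the coordinate axes. We show that this guess fails for every inbound cost weight $r$: it always pays to rotate the lattice slightly about the direction of the tour. Such twisted lattices are within $0.8\%$ of the optimum for all $r\ge0$. Our main result is that, for every sufficiently large fixed $r$, an explicit twisted lattice is exactly optimal among all layouts and tours, periodic or not, in the infinite-volume limit. Every optimal layout locally approaches this lattice or one of its five symmetric images. The twist angle is asymptotic to $(3-\sqrt6)/(12r)$.

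## 1 Introduction

A transshipment system must keep its facilities close to the customers and also close to one another along a replenishment route. The first aim favors round service regions, and the second favors thin ones. On a homogeneous plane the best compromise is now understood. Under both the Euclidean and the rectilinear ($L_1$) metric, it consists of staggered rows with mirror-symmetric hexagonal service regions (Xie and Ouyang, 2015; Chen and Xie, 2026).

The same trade-off arises in space. In a multi-level storage system, for example, goods move along aisles, cross-aisles and lifts, and buffer stations are restocked by a circulating carrier. If each axis is measured in travel time, distances are rectilinear. One may then ask whether the planar design carries over.

We use the cost model of Xie and Ouyang in a growing cube, as Chen and Xie do in a growing square. Customers fill a cube $Q\subset\mathbb R^3$ of volume $vN$ uniformly. Facilities $x_1,\dots,x_N\in Q$ are visited in this cyclic order, and $\|\cdot\|$ is the $L_1$ norm. A customer at $x$ travels the distance $d(x)=\min_i\|x-x_i\|$. The tour consists of the *links* $x_{i+1}-x_i$ and has length $L$. With facility cost $f$, outbound weight $\kappa$ and inbound weight $r$, the cost per unit volume is $f/v+\kappa fv^{1/3}Z$, where

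$$Z=v^{-1/3}\left(\frac1{|Q|}\int_Q d(x)\,dx+\frac{rL}{N}\right).\tag{1}$$

The quantity $Z$ is invariant under scaling. The best scale is $v=(3/(\kappa Z))^{3/4}$, at which the cost is $4f(\kappa Z/3)^{3/4}$. The problem is therefore to find the limit, as $N\to\infty$, of

$$Z_N(r)=\min_{x_1,\dots,x_N}Z.\tag{2}$$

The earlier work on this model that we know of is planar. For $r=0$, regular hexagons are optimal under the Euclidean metric (see Haimovich and Magnanti, 1988). Carlsson and Jia (2015) treated the limits of very small and very large inbound cost. Xie and Ouyang (2015) solved the $L_1$ case, using the fact that the best region for an isolated row of facilities happens to tile the plane. Chen and Xie (2026) proved their conjecture for the Euclidean case.

In three dimensions, even the problem without a tour is difficult. For squared Euclidean distance, the body-centered cubic lattice is the best lattice (Barnes and Sloane, 1983) and is locally optimal under small deformations (Aydın and Iacobelli, 2026). Its global optimality, conjectured by Gersho (1979), remains open.

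This paper shows that an expensive tour makes the three-dimensional $L_1$ problem exactly solvable (Proposition 2). The ideal regions no longer tile, so the planar argument gives only a strict lower bound. We determine the unavoidable mismatch exactly and show that it is minimized by a lattice turned away from the coordinate axes. The proof combines a local convexity estimate with a charge for defects, a general plan familiar from the crystallization theorems of Theil (2006) and Flatley and Theil (2015). Our threshold on $r$ comes from a compactness argument and is not computed. For smaller $r$ we prove only near-optimality (Proposition 1).

Section 2 analyzes the mismatch between evenly spaced columns of facilities. Section 3 derives cost bounds for all $r$, and Section 4 finds the exact optimum for large $r$. Section 5 discusses the solution and Section 6 concludes. The lemmas are proved in Appendix A.

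## 2 Mismatch at a Corner: the Special Case of Evenly Spaced Columns

For $x=(x^1,x^2,x^3)$ put $p=x^1+x^2$, $q=x^1-x^2$ and $z=x^3$. We call $z$ the height. Then

$$\|x\|=\max(|p|,|q|)+|z|,\qquad dx=\tfrac12\,dp\,dq\,dz.\tag{3}$$

**Definition 1.** For $0\le t\le h\le a$ with $h>0$, let $\Lambda(h,a,t)$ be the lattice generated, in the coordinates $(p,q,z)$, by
$$(0,0,2h),\qquad(a,t,h),\qquad(-t,a,h).$$
We call $t$ its *twist*.

This lattice has volume $h(a^2+t^2)$ per facility. It consists of vertical *columns* with spacing $2h$, which stand on a square grid turned through the angle $\arctan(t/a)$. Adjacent columns are offset in height by $h$. For $t=0$ the service regions are truncated octahedra, and $\Lambda(1,2,0)$ is the body-centered cubic lattice.

Let $d_j(x)$ be the distance from $x$ to the nearest facility of column $j$. Put $\lambda=(a+h)/2$ and

$$\omega=\sum_j(\lambda-d_j)_++\min_jd_j-\lambda\ \ge0.\tag{4}$$

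The function $\omega$ vanishes wherever exactly one of the sets $\{d_j\le\lambda\}$ is present, so it measures their overlaps and gaps.

At height $z\in[0,h]$ these sets are squares with sides $a-\nu$ and $a+\nu$, arranged as on a checkerboard, where $\nu=2z-h$. Adjacent squares abut. Between any four around a face of the grid lies a rectangle with sides $|\nu-t|$ and $|\nu+t|$. It is uncovered if $|\nu|<t$, and it is covered by the two larger squares if $|\nu|>t$. No other pairs of squares overlap. There are no other gaps, since the areas balance: $(a^2+\nu^2)-(\nu^2-t^2)=a^2+t^2$.

At $|\nu|=t$ the cross-section is the classical Pythagorean tiling by squares of two sizes. Since $\nu$ varies with the height, no twist fits all cross-sections.

Inside the rectangle, $\omega$ is the distance to its boundary. For a rectangle with sides $|\xi|$ and $|\eta|$, this distance has integral

$$G_0(\xi,\eta)=\tfrac1{12}\min(|\xi|,|\eta|)^2\,\bigl(3\max(|\xi|,|\eta|)-\min(|\xi|,|\eta|)\bigr).\tag{5}$$

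Averaging over the height, and allowing different offsets in the two grid directions, leads to

$$W(\tau_1,\tau_2)=\frac12\int_{-1}^1G_0(\nu+\tau_1,\nu+\tau_2)\,d\nu.\tag{6}$$

**Lemma 1.** *For $0\le\sigma\le1$, we have $W(-\sigma,\sigma)=(1-6\sigma^2+8\sigma^3-\sigma^4)/24$. Put $\sigma^*=3-\sqrt6$ and $\tau^*=(-\sigma^*,\sigma^*)$. The minimum of $W$ over $\mathbb R^2$ is*
$$W^*=(59-24\sqrt6)/12=0.017687\ldots,$$
*and it is attained only at $\pm\tau^*$. Near these points $W$ is a polynomial with positive definite Hessian.*

## 3 Spatial Configuration under Arbitrary Inbound Cost

### 3.1 Upper Bound

Integrating (4) gives the outbound cost of each lattice.

**Lemma 2.** *The mean distance from a point of $\mathbb R^3$ to $\Lambda(h,a,t)$ is*
$$M(h,a,t)=\frac{a+h}2-\frac{4a^3h+4ah^3-h^4+6h^2t^2-8ht^3+t^4}{24h(a^2+t^2)}.\tag{7}$$

To use the lattice in $Q$, keep its points outside a boundary layer of fixed width. Repeat $O(N^{2/3})$ of them to bring their number to $N$. Visit the columns in serpentine order, alternately upward and downward. This shows that $Z_N(r)\le Z(h,a,t;r)+O(N^{-1/3})$, where

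$$Z(h,a,t;r)=\frac{M(h,a,t)+2rh}{\bigl(h(a^2+t^2)\bigr)^{1/3}}.\tag{8}$$

Now rotate the lattice about the vertical axis, keeping $h$ and $a^2+t^2$ fixed. The facility density and the inbound cost do not change, while (7) gives

$$\frac{dM}{dt}=\frac{t\,\bigl[h^3-3ht^2-a(t^2-6ht+3h^2)\bigr]}{6ha(a^2+t^2)}.\tag{9}$$

This is negative for small $t>0$.

**Corollary 1.** *No untwisted lattice $\Lambda(h,a,0)$ with $h<a$, toured along its columns, is optimal for any $r\ge0$.*

### 3.2 Lower Bound

Fix $s\in(0,1]$, which will be the ideal half-length of a link, and define

$$\mu=\tfrac23(1-s)^3,\qquad F=2s^2-\tfrac83s^3+s^4,\qquad u(h)=\tfrac13\bigl((1-h)_+^4-1\bigr)+2\mu h+F.\tag{10}$$

Then $u(s)=u'(s)=0$ and $u''(h)=4(1-h)_+^2$, so $u\ge0$.

Let $\varphi(x)=(1-\|x\|)_+$, which has integral $1/3$, and let $\varphi_i(x)=\varphi(x-x_i)$. For a link $e$ and a point $x$, put

$$\begin{aligned}U(e)&=\int\min\bigl(\varphi(x),\varphi(x-e)\bigr)dx-\tfrac13+\mu\|e\|+F,\\ \Omega(x)&=\sum_i\bigl(\varphi_i(x)-\varphi_{i+1}(x)\bigr)_+-\max_i\varphi_i(x)+\mathbf 1_Q(x)\,(d(x)-1)_+.\end{aligned}\tag{11}$$

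We disregard layouts contained in a single unit ball, since at fixed $v$ their cost tends to infinity with $N$. For all other layouts, some $\varphi_i$ vanishes at each point. The sum in (11) is the total descent of a cyclic sequence, so it is at least $\max_i\varphi_i$, and hence $\Omega\ge0$. This is an integrated form of the union bound of Hunter (1976). Chen and Xie (2026, Lemma 3) use the same bound for discs along a tour.

Write $b(e)=\|e\|-\max_k|e^k|$ for the sideways displacement of a link.

**Lemma 3.** *We have $U(e)\ge u(\|e\|/2)+\frac1{12}b(e)(1-\|e\|)_+^3$, with equality if $b(e)=0$.*

Define the *excess* of a layout by
$$\mathcal E=\sum_iU(x_{i+1}-x_i)+\int_{\mathbb R^3}\Omega\,dx\ \ge0.$$
The overlap terms in (11) cancel, leaving
$$\mathcal E=\mu L+FN+\int_Q(d-1)_+-\int_{\mathbb R^3}(1-d)_+\le\mu L+FN+\int_Q(d-1).$$
If the layout is scaled so that $r=\mu/v$, this reads

$$v^{4/3}Z\ \ge\ v-F+\mathcal E/N.\tag{12}$$

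For an infinite lattice toured along its columns, the same computation over one period gives equality in (12), with $\mathcal E/N$ replaced by the excess per facility.

### 3.3 Illustration: Size of the Gap

Take the lattice $\Lambda(s,2-s,\sigma^*s)$, its volume per facility $v$, and $r=\mu/v$. By Lemmas 1 and 2, its excess per facility is $W^*s^4$. Its relative gap to the bound (12) with $\mathcal E=0$ is therefore

$$\frac{W^*s^4}{v-F}=\frac{W^*s^3}{4-6s+(\frac{11}3+\sigma^{*2})s^2-s^3},\tag{13}$$

which increases with $s$. Some values are listed below.

| $s$ | $2/3$ | $1/2$ | $1/3$ | $1/8$ |
|---|---|---|---|---|
| $r$ | 0.0194 | 0.0717 | 0.211 | 1.01 |
| gap | 0.357% | 0.118% | 0.027% | 0.001% |

The values $s\in(0,2/3]$ cover every $r\ge r_1$, where $r_1=0.01936\ldots$.

For $r\le r_1$ we keep the lattice with $s=2/3$. At $r=0$ it costs $0.6866\ldots$, while (12) with $s=1$ and $v=4/3$ gives the lower bound $(3/4)^{4/3}=0.6814\ldots$. The cost of a fixed lattice is affine in $r$, and $\liminf_NZ_N(r)$ is concave. Bounds on their ratio at $0$ and at $r_1$ thus extend to the interval between.

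**Proposition 1.** *For every $r\ge0$, some twisted lattice costs at most $1.008\liminf_NZ_N(r)$. For $r\ge0.02$ the factor can be lowered to $1.0036$.*

## 4 Spatial Configuration under High Inbound Cost

We now close the gap for small $s$. The letter $C$ denotes a positive absolute constant that may change from line to line. Terms written $O(N^{2/3})$ may depend on $s$.

### 4.1 Local Structure

Divide space into unit cubes with sides parallel to the original axes, called *boxes*. For a box $T$, let $T_j$ be the concentric cube of side $2j$. Let $\mathcal E(T)$ be $\int_{T_{100}}\Omega$ plus the sum of $U$ over the links with an end in $T_{100}$. In the lattices of Section 3.3, $\mathcal E(T)$ has order $s^3$.

**Definition 2.** A box $T$ is *good* if $T_{100}\subset Q$ and $\mathcal E(T)\le s^{11/4}$. A facility is *good* if its box is good, and *bad* otherwise.

**Lemma 4.** *Let $T$ be a good box. After a permutation of the axes, the following hold in $T_{50}$ as $s\to0$, uniformly over layouts and good boxes.*

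1. *The tour splits into runs, again called columns, along which $z$ is monotone. Each link has vertical length $2s+O(s^{11/8})$, and each column moves sideways by $O(s^{11/4})$ in total.*
2. *In the $(p,q)$-plane, the columns correspond one-to-one to the points of a translate of $2\mathbb Z^2$, each lying within $o(1)$ of its point.*
3. *Columns adjacent in the $p$-direction differ in $p$ by $2-s+o(s)$, and likewise for $q$. The height of each facility is within $o(s)$ of that of a link midpoint in each adjacent column.*
4. *$\Omega$ is given by (4) with $\lambda=1$.*

Consider four columns around a face of this grid, numbered $1,2,3,4$ counterclockwise from the lower left. Call the heights of their facilities and link midpoints *marks*. By Lemma 4, the marks fall into groups of four with diameter $o(s)$, which we call *levels*. A level has two facilities, on diagonally opposite columns, and two midpoints.

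The *height* of a level is the mean of its marks. Its *imbalance* $J$ is the sum of its two facility marks minus the sum of its two midpoint marks.

**Definition 3.** Let $(p_i,q_i)$ be the position of the facility of column $i$ whose height is nearest to $z$, and put
$$\Pi(z)=\Bigl[\tfrac{p_1+p_4}2,\tfrac{p_2+p_3}2\Bigr]\times\Bigl[\tfrac{q_1+q_2}2,\tfrac{q_3+q_4}2\Bigr].$$

- A *slab* is the set of points with $(p,q)\in\Pi(z)$ and with $z$ between the heights of two consecutive levels. Its excess is the integral of $\Omega$ over it, plus $\frac18U(e)$ for each of the four links $e$ that run between the two levels.
- A *block* is a pair of consecutive slabs, and its excess $E$ is the sum of theirs. The imbalances of its bottom, middle and top levels are $J^-,J^0,J^+$.

Only the four columns of a slab contribute to $\Omega$ in it. The weight $\frac18$ reflects that each half of a link belongs to four slabs.

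### 4.2 The Optimal Block

A block is *straight* if its columns are exactly vertical. After a quarter turn and a translation, we may assume that columns 2 and 4 have facilities on the middle level, that this level has height zero, and that $\sum_i(p_i,q_i)=0$. We describe a straight block as follows.

- The marks of column $i$ are $s(k+\theta_{ik})$ for $k=-1,0,1$.
- The four separations $p_2-p_1$, $p_3-p_4$, $q_4-q_1$, $q_3-q_2$ are written $2-s+sg_{ij}$.
- The offsets are $\tau_1=(p_3+p_4-p_1-p_2)/(2s)$ and $\tau_2=(q_2+q_3-q_1-q_4)/(2s)$.

Put $y=(\theta,g)$. The pair $(\tau,y)$ determines the block, and its excess is computed from (4) with $\lambda=1$ and these four columns.

A block of $\Lambda(h,a,t)$ has $\tau=(-t,t)/s$. For the lattices used below, its excess equals the excess per facility. Indeed, the block is one period of the lattice, apart from a thin neighborhood of a column on which $\Omega=0$.

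**Lemma 5.** *There is $\delta>0$ with the following property. For every small $s$ there are a number $\gamma=O(s^3)$ and a lattice $\Lambda_s=\Lambda(h,a,t)$, the latter depending continuously on $s$, with*
$$h=s+O(s^2),\qquad a=2-s+O(s^2),\qquad t=\sigma^*s+O(s^2)$$
*and excess $\varepsilon\le W^*s^4$ per facility, such that every straight block with $|y|\le\delta$ and $s|\tau|\le\delta$ satisfies*
$$E\ \ge\ \varepsilon+\gamma(J^--J^+).\tag{14}$$
*Equality holds only for the blocks of $\Lambda_s$ and of its mirror image under $p\leftrightarrow q$.*

### 4.3 The Optimal Layout

The last term of (14) telescopes along the columns. The resulting end terms, and the bad facilities, are paid for by the excess of the boxes that are not good.

The symmetries of the $L_1$ norm carry $\Lambda_s$ to six lattices, given by three axes and two senses of twist. We say that a sequence of layouts *locally approaches* these lattices if the following holds for all $\rho,\alpha>0$. For all but $o(N)$ facilities, the layout within distance $\rho$ agrees with a translate of one of the six, up to moving each point by at most $\alpha$.

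**Lemma 6.** *Let $s$ be small, and let $v$ be the volume per facility of $\Lambda_s$. Then $\mathcal E\ge\varepsilon N-O(N^{2/3})$ for every layout. Any sequence of layouts with $\mathcal E\le\varepsilon N+o(N)$ locally approaches the six images of $\Lambda_s$.*

By (12) and Section 3.1, $\Lambda_s$ is optimal for $r=\mu/v$. This ratio is continuous in $s$ and asymptotic to $1/(6s)$, so it takes every sufficiently large value.

In particular, $\Lambda_s$ minimizes (8), and it does so at a point with $0<t<h<a$. Hence (9) vanishes there, and stationarity in $h$ gives $4rh=M-3h\,\partial_hM$. With $\sigma=t/h$, these two conditions become (15) and (16) below. They express $r$ as a rational function of $\sigma$ with a simple pole at $\sigma^*$, so each large $r$ determines a unique $\sigma$ near $\sigma^*$. We have proved our main result.

**Proposition 2.** *There is a finite $r_0$ such that, for every $r\ge r_0$,*
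$$Z_N(r)=Z(h,a,t;r)+O(N^{-1/3}).$$
*Here*
$$h=\sigma^2-6\sigma+3,\qquad a=1-3\sigma^2,\qquad t=\sigma h,\tag{15}$$
*and $\sigma$ is the solution just below $3-\sqrt6$ of*
$$r=\frac{a-2h}{8h}-\frac{a^3h-5ah^3+2h^4-3h^2t^2-2ht^3+t^4}{24h^2(a^2+t^2)}.\tag{16}$$
*Thus the twisted lattice $\Lambda(h,a,t)$ is optimal among all layouts and tours. Every sequence of layouts whose cost tends to the optimum, scaled to the density of this lattice, locally approaches its six images.*

## 5 Discussion

### 5.1 Sensitivity Analyses

As $r\to\infty$, Lemma 5 and the relation $r\sim1/(6s)$ give
$$\frac{2h}a\sim\frac1{6r},\qquad\arctan\frac ta\sim\frac{3-\sqrt6}{12r},\qquad\lim_NZ_N(r)\sim\Bigl(\frac{3r}2\Bigr)^{1/3}.$$
The twist angle shrinks, but the twist stays comparable to the link length, since $t/h\to0.5505\ldots$.

Twisting lowers the mismatch coefficient from $W(0,0)=1/24$ to $W^*$, a reduction of about $58\%$. The mismatch is only a small part of the total cost, as (13) shows. The twist therefore matters for the structure of the optimum much more than for its value.

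### 5.2 Impact of the Metric

In the plane, the $L_1$ and Chebyshev ($L_\infty$) metrics are isometric, so the planar result has a second natural extension to space. That extension has no mismatch.

Indeed, (12) holds for the Chebyshev norm with $\int\varphi=2$, $\mu=4(1-s)^3$, and $F$ chosen so that $\min U=0$. This minimum is attained at $e=(2s,2s,2s)$. A cube of side $2$ with a corner cube of side $2-2s$ removed tiles space by the lattice generated by the cyclic shifts of $(2,2s-2,0)$ (Stein, 1990; Kolountzakis, 1998). The three generators add up to $e$, so the chains of cubes along $e$ tile space, and $\Omega=0$. This lattice attains the bound (12) for $r=(1-s)^3/\bigl(2-2(1-s)^3\bigr)$, which covers every $r\ge0$.

## 6 Conclusion

We have determined the optimal transshipment layout in rectilinear three-space for all sufficiently high inbound costs. It is a body-centered tetragonal lattice, toured along a coordinate axis and turned about that axis by a small nonzero angle. It is locally unique up to the symmetries of the metric. Twisted lattices are within $0.8\%$ of the optimum for all inbound costs, and their untwisted counterparts are never optimal.

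Two questions remain. The first is the least admissible value of $r_0$, and whether another structure takes over at low inbound cost. The second is the Euclidean problem in space, where the tubes around straight columns are round and fail to tile even to leading order.

## References

Aydın, A. D., Iacobelli, M. (2026). Local crystallization in three-dimensional quantization. arXiv:2610.28547.

Barnes, E. S., Sloane, N. J. A. (1983). The optimal lattice quantizer in three dimensions. *SIAM J. Algebraic Discrete Methods* 4, 30–41.

Carlsson, J. G., Jia, F. (2015). Continuous facility location with backbone network costs. *Transportation Science* 49, 433–451.

Chen, X., Xie, W. (2026). Asymptotic optimality of hexagonal layouts in Euclidean location-routing. arXiv:2611.38388.

Flatley, L., Theil, F. (2015). Face-centered cubic crystallization of atomistic configurations. *Arch. Ration. Mech. Anal.* 218, 363–416.

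Gersho, A. (1979). Asymptotically optimal block quantization. *IEEE Trans. Inform. Theory* 25, 373–380.

Haimovich, M., Magnanti, T. L. (1988). Extremum properties of hexagonal partitioning and the uniform distribution in Euclidean location. *SIAM J. Discrete Math.* 1, 50–64.

Hunter, D. (1976). An upper bound for the probability of a union. *J. Appl. Probab.* 13, 597–603.

Kolountzakis, M. N. (1998). Lattice tilings by cubes: whole, notched and extended. *Electron. J. Combin.* 5, R14.

Stein, S. (1990). The notched cube tiles $\mathbb R^n$. *Discrete Math.* 80, 335–337.

Theil, F. (2006). A proof of crystallization in two dimensions. *Comm. Math. Phys.* 262, 209–236.

Xie, W., Ouyang, Y. (2015). Optimal layout of transshipment facility locations on an infinite homogeneous plane. *Transportation Research Part B* 75, 74–88. arXiv:1401.2415.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

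Write $\tau=(\rho-\sigma,\rho+\sigma)$. Since $W$ is even in both $\rho$ and $\sigma$, we take $\rho,\sigma\ge0$. By (5), $W=\frac12\int_{\rho-1}^{\rho+1}\psi$, where
$$\psi(\nu)=\tfrac16(|\nu|-\sigma)^2\bigl(\max(|\nu|,\sigma)+2\min(|\nu|,\sigma)\bigr).$$

Suppose $\sigma\ge1$. For $\alpha\le1$, an interval of length 2 meets the set $\{||\nu|-\sigma|\le\alpha\}$ in measure at most $2\alpha$. The integral of $(|\nu|-\sigma)^2$ over the interval is therefore at least $2/3$. Hence $W\ge1/18>W^*$.

Suppose $\sigma\le1$ and $\rho>0$. Then $\psi(1+\rho)>\psi(|1-\rho|)$. Indeed, the last factor of $\psi$ increases strictly with $|\nu|$. The squared factor is positive at $1+\rho$, and is no smaller there than at $|1-\rho|$ because $(1+\rho)+|1-\rho|\ge2\sigma$. So $\partial_\rho W>0$, and any minimum has $\rho=0$.

For $k\ge\sigma$, direct integration gives
$$\int_0^k\psi=\tfrac1{24}(k^4-6k^2\sigma^2+8k\sigma^3-\sigma^4).$$
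Taking $k=1$ gives the stated formula. Its derivative is $-\sigma(\sigma^2-6\sigma+3)/6$, so its only minimizer on $[0,1]$ is $\sigma^*$.

Taking $k=1\pm\rho$ shows that $W$ is a polynomial near $\tau^*$. At that point $W_{\rho\rho}=(1-\sigma^{*2})/2$, $W_{\sigma\sigma}=1-\sigma^*$ and $W_{\rho\sigma}=0$. ∎

### A.2 Proof of Lemma 2

We integrate $d-\lambda=\omega-\sum_j(\lambda-d_j)_+$ with respect to $dp\,dq\,dz$, over one face of the grid and over $0\le z\le h$. The left side gives $h(a^2+t^2)(M-\lambda)$. By Section 2, the term $\omega$ gives $h^4W(-t/h,t/h)$. The sum gives
$$\int_0^h\tfrac43(\lambda-z)^3\,dz=\tfrac16(a^3h+ah^3).$$
Substituting the formula of Lemma 1 yields (7). ∎

### A.3 Proof of Lemma 3

Assume $e^3\ge e^1\ge e^2\ge0$, and place the ends of the link at $\pm e/2$. By the triangle inequality,
$$\min_\pm\varphi(x\pm e/2)\ge(1-\|e\|/2-\|x\|)_+,$$
with equality if $b(e)=0$. The right side has integral $(1-\|e\|/2)_+^4/3$.

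Now consider the simplex given by $x^1\le-e^1/2$, $x^2\ge e^2/2$, $x^3\ge e^3/2$ and $\|x\|\le1-\|e\|/2$. Its volume is $(1-\|e\|)_+^3/6$. On it,
$$\|x\pm e/2\|=\|x\|\pm(\|e\|/2-e^1),$$
so the left side of the inequality exceeds the right side by $e^1\ge b(e)/2$. ∎

### A.4 Proof of Lemma 4

Take any sequence of layouts and good boxes with $s\to0$, and center the boxes at the origin. It suffices to prove the claims along a subsequence.

*Step 1: the tour does not turn.* We have $u''\ge1$ on $[0,1/2]$. By Lemma 3, every link with an end in $T_{100}$ has length $2s+O(s^{11/8})$, and these links satisfy $\sum b(e)\le96s^{11/4}$. Each therefore has a dominant signed coordinate direction.

Suppose that $x_i\in T_{95}$, and that the dominant directions of $x_{i-1}-x_i$ and $x_{i+1}-x_i$ are not opposite. Choose a closed orthant containing both directions. Let $x-x_i$ lie in this orthant, with all coordinates between $1/10$ and $1/5$ in absolute value. Then $\varphi_i(x)>0$ and $\varphi_{i\pm1}(x)\ge\varphi_i(x)+s$.

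The cyclic sequence $\varphi_j(x)$ thus has a dip of depth at least $s$ at $i$, and a zero elsewhere. Its total descent exceeds its maximum by at least $s$, so $\Omega(x)\ge s$. This gives $\mathcal E(T)\ge s/1000$, which is impossible for small $s$.

Hence every maximal run of facilities in $T_{95}$ that meets $T_{90}$ crosses $T_{95}$ monotonically along one axis. These runs are the columns.

*Step 2: the columns are parallel.* For $x\in T_{85}$, the sequence $\varphi_i(x)$ along a column is unimodal and vanishes at both ends. Therefore
$$\Omega=\sum_j(1-d_j)_++d-1\quad\text{on }T_{85}.$$
So $\Omega$ dominates $(d-1)_+$, and it dominates $\min\{(1-d_j)_+,(1-d_k)_+\}$ for $j\ne k$. These functions are 1-Lipschitz and their integrals tend to zero, so they tend to zero uniformly. In particular $d=\min_jd_j$, which gives claim 4.

It also follows that only boundedly many columns meet $T_{80}$. Along a subsequence they converge to axis-parallel lines. The $L_1$ tubes of radius 1 about these lines tile $T_{75}$.

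The faces of a vertical tube have normals $(\pm1,\pm1,0)$ in the original coordinates, and similarly for the other axes. Two tubes that share a two-dimensional piece of boundary are therefore parallel. Any two tubes meeting the interior of $T_{75}$ are joined by a chain of such contacts, found by following a generic segment. We may thus take all the tubes to be vertical, which gives claim 1. Their cross-sections are squares of side 2 in the $(p,q)$-plane.

*Step 3: the squares form a grid.* Suppose that squares $j$ and $k$ share a segment within $T_{70}$, parallel to the $q$-axis, say. Let $\Delta$ be the $p$-separation of the two columns at some fixed height. Let $w_j(z)$ be the vertical distance from height $z$ to the nearest facility of column $j$, and put
$$m(z)=\tfrac12\bigl(2-\Delta-w_j(z)-w_k(z)\bigr).$$
Near an inner point of the segment, only these two columns contribute to $\Omega$. There $d_j=p-p_j+w_j$ and $d_k=p_k-p+w_k$, up to errors $O(s^{11/4})$. The integral of $\Omega$ across the segment is $m^2+O(s^{11/4})$, whether the two sets overlap or leave a gap. Hence

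$$\int_{-60}^{60}m(z)^2\,dz=O(s^{11/4}).\tag{17}$$

If a corner of one square lay inside a side of another, three squares would share segments pairwise. Adding two of the corresponding functions $m$ and subtracting the third would show that some $w_j$ is within $O(s^{11/8})$ of a constant in $L^2$. This is impossible, since $w_j$ oscillates with slopes $\pm1$ between $0$ and $s+o(s)$. So the tiling is edge-to-edge, which gives claim 2.

*Step 4: adjacent columns alternate.* The function $m$ is 1-Lipschitz, and Step 1 gives $|m(z+2s)-m(z)|\le Cs^{11/8}$. Fix $\alpha\in(0,1)$, and suppose that $|m(z_0)|\ge\alpha s$ for some $|z_0|\le55$. Then $|m|\ge\alpha s/2$ on at least $\alpha s^{-3/8}/C$ disjoint intervals of length $\alpha s/4$. This gives $\int m^2\ge\alpha^4s^{21/8}/C$, contradicting (17) for small $s$.

Thus $m=o(s)$ uniformly. Rescale both height and values by $1/s$ about any chosen heights. Along a subsequence, $w_j$ and $w_k$ tend locally uniformly to translates of $\operatorname{dist}(\cdot,2\mathbb Z)$ whose sum is constant. Two such translates are shifted by 1 from each other, and their sum is 1. This gives claim 3. ∎

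### A.5 Proof of Lemma 5

*Step 1: a formula for the excess.* We measure $p,q,z$ and the vertical distances $w_i$ in units of $s$, keeping $p_i,q_i$ unscaled. Put
$$A_i=\begin{cases}(p_i+1)/s-w_i,&i=1,4,\\(p_i-1)/s+w_i,&i=2,3,\end{cases}\qquad B_i=\begin{cases}(q_i+1)/s-w_i,&i=1,2,\\(q_i-1)/s+w_i,&i=3,4.\end{cases}$$
These are functions of $(\tau,y,z)$ that do not depend on $s$. Define
$$\begin{aligned}D_1&=\max(p-A_1,\,q-B_1),&D_2&=\max(A_2-p,\,q-B_2),\\D_3&=\max(A_3-p,\,B_3-q),&D_4&=\max(p-A_4,\,B_4-q),\end{aligned}$$
and $\omega=\sum_i(-D_i)_++\min_iD_i$. In the block we have $d_i-1=sD_i$, except close to column $i$, where both $\Omega$ and $\omega$ vanish. So $\Omega=s\omega$ throughout the block.

For adjacent columns put $m_{ij}=(1-g_{ij}-w_i-w_j)/2$. These four numbers are half of $A_1-A_2$, $A_4-A_3$, $B_1-B_4$ and $B_2-B_3$, and they are $O(|y|)$. With $\nu=(w_1-w_2+w_3-w_4)/2$, put also
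$$\xi=\tfrac12(A_3+A_4-A_1-A_2)=\tau_1+\nu,\qquad\eta=\tfrac12(B_2+B_3-B_1-B_4)=\tau_2+\nu.$$

Let $K\ge3\max_i(|A_i|,|B_i|)$. Outside $[-K,K]^2$, the function $\omega$ is supported on four half-strips, and its integrals across them are $m_{ij}^2$. Hence
$$G(A,B)=\int_{[-K,K]^2}\omega\,dp\,dq-K\sum m_{ij}^2$$
does not depend on $K$. When all $m_{ij}$ vanish, the four quadrants $\{D_i\le0\}$ tile the plane apart from one $|\xi|\times|\eta|$ rectangle, and then $G=G_0(\xi,\eta)$.

The sides of the scaled rectangle $\Pi$ lie at distances $1/s+\ell_{ij}$ from the origin, where $\ell_{ij}$ is affine in $g$. Let $h_{ik}=1+\theta_{ik}-\theta_{i,k-1}$ for $k=0,1$. For small $\delta$ and $s$ we obtain

$$\Psi(\tau,y):=\frac E{s^4}=\frac1{8s^4}\sum_{i,k}u(sh_{ik})+\frac{S(y)}s+R(\tau,y),\tag{18}$$

where
$$S=\frac12\int\sum m_{ij}^2\,dz,\qquad R=\frac12\int\Bigl(\sum\ell_{ij}m_{ij}^2+G\Bigr)dz.$$
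The integrals run over the height of the block. Neither $S$ nor $R$ depends on $s$, and $R(\tau,0)=W(\tau)$.

The *core* of a slab is the range of heights above its four lower marks and below its four upper marks. In a core, each $m_{ij}$ is constant and $\nu$ has slope $\pm2$. Outside the cores, $\nu=\pm1+O(|y|)$.

*Step 2: regularity near $(\tau^*,0)$.* We first show that $G$ is a polynomial of degree at most 3 on each region where the order of the numbers

$$0,\qquad A_i-A_j,\qquad B_i-B_j\qquad(1\le i,j\le4)\tag{19}$$

is fixed. Let $n_l$ count the indices $i$ with $D_i\le l$. Then
$$\omega=\int_{-\infty}^0(n_l-1)_+\,dl+\int_0^\infty\mathbf 1\{n_l=0\}\,dl.$$
The sets $\{D_i\le l\}$ are quadrants with sides at $A_i\pm l$ and $B_i\pm l$. The area integrals of the two integrands are therefore quadratic in $(A,B,l)$ between consecutive values of $l$ equal to half a number in (19). Integrating in $l$ proves the claim.

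Since $A$ and $B$ are piecewise affine in $(\tau,y,z)$, it follows that $R$ and $S$ are continuous, and polynomial on each of finitely many polyhedra.

The difference of two numbers in (19) is a linear function of the $m_{ij}$, plus a multiple of one of $\xi$, $\eta$, $\xi+\eta$, $\xi-\eta$. Let $(\tau,y)$ be near $(\tau^*,0)$. Because $0<\sigma^*<1$, the quantity $\xi-\eta$ stays away from zero. The other three are small only well inside the cores, near the three separate places $\nu=\sigma^*,-\sigma^*,0$. This has two consequences.

(a) *$R$ and $S$ are $C^1$, as are the contributions of each slab.* Two affine pieces of the $D_i$ can agree on a set of positive area only if $A_1=A_4$, $A_2=A_3$, $B_1=B_2$ or $B_3=B_4$. Each of these equalities holds at just one height per slab. So, at every parameter value and for almost every $(p,q,z)$, the functions $\omega$ and $m_{ij}$ are locally affine in the parameters. They are also uniformly Lipschitz, and dominated convergence gives the claim. Being piecewise polynomial, $R$ and $S$ then have Lipschitz gradients.

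(b) *For fixed small $y$, $R(\cdot,y)$ is a single polynomial of degree at most 4 on a fixed ball about $\tau^*$.* In each core, the order of (19) changes only at three separated groups of heights. These heights are affine in $\tau$, and their differences within a group depend only on $y$. Outside the cores, the order at a given height does not depend on $\tau$. The succession of cubic polynomials to be integrated is thus independent of $\tau$, and the limits of integration are affine in $\tau$.

As $y\to0$, the polynomials $R(\cdot,y)$ converge uniformly to $W$ on this ball, so their coefficients converge. By Lemma 1, for some $\delta_1>0$,

$$\nabla_\tau^2R\ge C^{-1}I\quad\text{on }V=\{|\tau-\tau^*|\le\delta_1,\ |y|\le\delta_1\}.\tag{20}$$

*Step 3: convexity.* For $i$ odd and $j$ even, the values of $-2m_{ij}$ in the two cores are $g_{ij}+\theta_{j0}-\theta_{i,-1}$ and $g_{ij}+\theta_{i1}-\theta_{j0}$. Let $S_0$ be $\frac18$ times the sum of the squares of these eight linear forms. Then $S=S_0+O(|y|^3)$. Since $S$ is polynomial on finitely many polyhedra, its Hessian tends to that of $S_0$ as $y\to0$.

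The quadratic form $S_0+\sum(h_{ik}-1)^2$ is positive definite in $y$. Indeed, if it vanishes, then $\theta_{ik}=\theta_i$ does not depend on $k$, and $g_{ij}\pm(\theta_j-\theta_i)=0$. Thus $g=0$ and all $\theta_i$ are equal. They vanish because the middle level has height zero.

The second derivative of $s^{-4}u(sh)$ in $h$ is at least $s^{-2}$ near $h=1$. After decreasing $\delta_1$, the first two terms of (18) therefore have Hessian at least $(Cs)^{-1}I$ in $y$, almost everywhere. The Hessian of $R$ is bounded and satisfies (20). Hence, for small $s$, the $C^1$ function $\Psi$ is strictly convex on $V$. Moreover,

$$\Psi(\tau,y)\ge\frac{|y|^2}{Cs}+W(\tau)-C|y|\quad\text{on }V.\tag{21}$$

*Step 4: the lattice.* The blocks of the lattices $\Lambda(h,a,t)$ form a three-dimensional affine family through $(\tau^*,0)$. Let $\Lambda_s$ minimize $\Psi$ over the part of this family in $V$. The minimizer is unique, so it depends continuously on $s$.

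Its value $\varepsilon/s^4$ is at most $\Psi(\tau^*,0)=W^*$. By (21), it has $|y|=O(s)$ and $\tau\to\tau^*$, so it is interior to $V$. The derivative of $R$ in the twist direction vanishes there. Since $\nabla R$ is Lipschitz, Lemma 1 gives $\tau=\tau^*+O(s)$. This proves the estimates for $h$, $a$ and $t$.

*Step 5: the first variation.* Consider the lower slab alone, centered at the origin. Its excess, as a function of the four positions and eight marks, is invariant under the map $(p,q,z)\mapsto(-q,p,-z)$ combined with the relabeling $i\mapsto i+1$. This linear map has order four and fixes every lattice slab. The differential of the excess at the slab of $\Lambda_s$ is therefore an invariant linear form. By averaging, it is determined by its restriction to the fixed subspace.

The fixed slabs have $(p_{i+1},q_{i+1})=(-q_i,p_i)$, lower marks $(\alpha_1,\alpha_2,\alpha_1,\alpha_2)$ and upper marks $(-\alpha_2,-\alpha_1,-\alpha_2,-\alpha_1)$. The lattice slabs are those with $\alpha_1=\alpha_2$. The differential vanishes along them by Step 4, because the two slabs of a lattice block have equal excess.

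The form $J^--J^0$ is also invariant, and it equals $4(\alpha_1-\alpha_2)$ on the fixed subspace. So the differential is $\gamma(J^--J^0)$ for some number $\gamma$.

To estimate $\gamma$, raise columns 1 and 3 together. This leaves the first term of (18) unchanged. The slab's parts of the other two terms have derivatives $O(|y|/s)+O(1)=O(1)$. Returning to the original units gives $\gamma=O(s^3)$.

The upper slab is a quarter turn of the lower one, translated upward, so its differential is $\gamma(J^0-J^+)$. Adding the two differentials and using strict convexity proves (14) on $V$, with equality only at $\Lambda_s$. The reflection $p\leftrightarrow q$ gives the same result on the mirror image $V'$ of $V$, which is centered at $(-\tau^*,0)$.

*Step 6: other offsets.* Let $|y|\le\delta$ and $s|\tau|\le\delta$. Replace each of the pairs $(A_1,A_2)$, $(A_3,A_4)$, $(B_1,B_4)$, $(B_2,B_3)$ by its mean. This changes $\omega$ by at most $C\delta$, and turns it into the distance to the boundary inside a $|\xi|\times|\eta|$ rectangle.

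If $|\xi|,|\eta|\ge1/8$ and $\delta$ is small, it follows that the original $\omega$ is at least $1/64$ on an area $|\xi\eta|/4$ of $\Pi$. The condition $|\xi|,|\eta|\ge1/8$ holds on a set of heights of measure at least $1/2$. Since $\omega\ge0$ and $u\ge0$, we get $\Psi\ge(\max_i|\tau_i|-2)/C$. Hence $\Psi\ge W^*+1$ when $\tau$ is outside a fixed ball.

Inside that ball, $\Psi\ge R\ge W(\tau)-C\delta$. By Lemma 1, there is thus a constant $\beta>0$ such that, for all small $\delta$, we have $\Psi\ge W^*+\beta$ outside $V\cup V'$. The right side of (14) is at most $s^4(W^*+C\delta)$. For small $\delta$, (14) is therefore strict outside $V\cup V'$. ∎

### A.6 Proof of Lemma 6

*Step 1: straightening.* Let $\mathcal B$ be the set of blocks that have a good facility on their middle level. Nearby members of $\mathcal B$ lie in a common cube to which Lemma 4 applies, so their columns and levels are defined consistently.

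For a block in $\mathcal B$, let $b$ be the sum of $b(e)$ over its six links. Make each of its columns vertical through one of the ends of its links, keeping all heights. By Lemma 4, the resulting straight block satisfies the hypotheses of Lemma 5 when $s$ is small.

This operation changes the four distances $d_i$ and the sides of $\Pi(z)$ by at most $b$. The block has height $O(s)$ and $\Omega$ is bounded on it, so the integral of $\Omega$ changes by $O(sb)$. On the other hand, a link of vertical length $2h$ has $U(e)\ge u(h)+b(e)/100$, by Lemma 3 and the bound $u'=O(s)$ in the relevant range. Therefore

$$X_{\rm block}:=E-\varepsilon-\gamma(J^--J^+)\ \ge\ b/C+\text{(the slack in (14) for the straightened block)}\ \ge0.\tag{22}$$

*Step 2: summation.* At a given height, the rectangles $\Pi(z)$ of different faces overlap only along their boundaries or within $o(1)$ of a column, where $\Omega=0$. Each half-link belongs to at most four slabs, and each slab to at most two blocks. Hence
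$$\mathcal E=\tfrac12\sum_{\mathcal B}E+X_0,$$
where $X_0$ is the total of the unused parts of $U$ and $\Omega$, all of them nonnegative. Put $X=X_0+\frac12\sum_{\mathcal B}X_{\rm block}$.

Let $N_b$ be the number of bad facilities. Each good facility is on the middle level of four blocks, and each middle level has two facilities. So $|\mathcal B|\ge2(N-N_b)$.

The blocks of $\mathcal B$ form vertical chains in which successive blocks share a slab. Along a maximal chain, $\sum\gamma(J^--J^+)$ telescopes to at most four terms, each $O(s^4)$. The top level of the chain carries a bad facility, since otherwise the chain would continue. There are thus at most $CN_b$ chains, and

$$\mathcal E\ge\varepsilon N-Cs^4N_b+X.\tag{23}$$

*Step 3: facilities in a box.* We claim that the number $n(T)$ of facilities in any box satisfies

$$n(T)\le C/s+C\,\mathcal E(T)/s^2.\tag{24}$$

A facility whose outgoing link is shorter than $s$ contributes $U\ge u(s/2)\ge s^2/C$ to $\mathcal E(T)$.

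Otherwise, some coordinate of the link is at least $s/3$ in absolute value. Splitting space at the midplane of that coordinate gives $\int\min(\varphi_i,\varphi_{i+1})\le(1-s/6)^4/3$. Hence $\int(\varphi_i-\varphi_{i+1})_+\ge s/C$. These integrands are supported in $T_2$, and their sum is at most $\Omega+1$. This proves (24).

*Step 4: bad facilities.* Call a box *heavy* if $\mathcal E(T)>s^{11/4}$. By (24), a box that is not heavy holds at most $C/s$ facilities.

It follows that at most $C/s$ blocks of $\mathcal B$ use any part of a given $\mathcal E(T)$. Each of them has $E\le X_{\rm block}+Cs^4$. For a heavy box, the part of $X$ that comes from these blocks and from the unused terms of $\mathcal E(T)$ is therefore at least
$$\mathcal E(T)-Cs^3\ge\mathcal E(T)/2.$$
Each part of $X$ is counted in this way for boundedly many boxes. So $\sum_{T\text{ heavy}}\mathcal E(T)\le CX$.

By (24), a heavy box has $n(T)\le Cs^{-15/4}\mathcal E(T)$. All other bad facilities lie in the $O(N^{2/3})$ boxes near the boundary of $Q$ that are not heavy. Hence

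$$s^4N_b\le Cs^{1/4}X+O(N^{2/3}).\tag{25}$$

For small $s$, (23) and (25) give
$$\mathcal E\ge\varepsilon N+X/2-O(N^{2/3}),$$
which proves the first claim.

*Step 5: near-equality.* If $\mathcal E\le\varepsilon N+o(N)$, then $X=o(N)$, and $N_b=o(N)$ by (25). For fixed $s$, the parameter set in Lemma 5 is compact and the excess is continuous on it. By (22) and the equality case of (14), all but $o(N)$ blocks are within any prescribed distance of a block of one of the six lattices.

A ball of fixed radius contains boundedly many good facilities. So, within any fixed radius of all but $o(N)$ facilities, every facility is good and every block is close to a lattice block. Neighboring blocks share at least two adjacent columns. They therefore have the same axis, and the same sense of twist, which can be read from the offset $\pm t\ne0$ of those columns. Passing from block to block across the ball proves the second claim. ∎
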